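\documentclass[11pt, a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\Box$\medskip}

\newcommand{\vn}[1]{\|#1\|_{\mathrm{var}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{On declustering for tail trend detection: one day or two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for detecting a trend in heavy rainfall are often derived for independent observations and then applied to declustered data. De Haan, Klein Tank and Neves repeatedly select the wettest remaining day and discard one day on either side. They treat the $k$ largest values selected from $n$ days as order statistics of an i.i.d.\ sample. We determine how far this is correct in total variation, for stationary 1-dependent sequences with a continuous marginal distribution. It is asymptotically correct if $k=o(\sqrt n)$. An example shows that this range cannot be enlarged: the distance to every i.i.d.\ sample tends to one when $k/\sqrt n\to\infty$. If two days are discarded on either side, it is correct for every such sequence and every $k=o(n)$. For $k\geq \sqrt n$ the worst error is then $\sqrt{k/n}$, up to a logarithmic factor. For the runs method, no fixed run length covers all $k=o(n)$.
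\end{abstract}

\section{Introduction}\label{SecIntro}

Whether heavy storms are becoming more frequent is a question about the tail of the distribution of daily rainfall. Writing $F_s$ for this distribution at time $s$, and $x^*$ for its right endpoint, \citet{HKN} measure the change by the constant $c$ in
\begin{equation}\label{Trend}
\lim_{x\uparrow x^*}\frac{1-F_s(x)}{1-F_0(x)}=e^{cs}.
\end{equation}
Their estimators and tests use the upper order statistics of samples of size $n$ taken at times $s_0<\dots<s_m$. The number $k$ of order statistics satisfies $k\to\infty$ and $k/n\to0$, and the theory assumes that each sample is i.i.d.

Daily rainfall is not i.i.d., and Section 4.1 of their paper bridges the gap as follows. Days that are not adjacent are taken to be practically independent. The largest observation is selected, its two neighbours are discarded, and this is repeated. The selected values are then regarded as upper order statistics of i.i.d.\ data. If that is right, every result for i.i.d.\ extremes applies to the selected values without further proof. The purpose of this paper is to find the range of $k$ in which it is right.

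We read the dependence assumption in the most favourable way, as exact 1-dependence, and we allow a general \emph{radius} $r\geq1$. Among the remaining days of $X_1,\dots,X_n$, take the one with the largest value (the earliest in case of a tie) and call it a \emph{peak}. Discard it together with all days within distance $r$, and repeat. This gives at least $n/(2r+1)$ peaks, with values $Y_1\geq Y_2\geq\cdots$. Their dates are not kept. The rule of \citet{HKN} is the case $r=1$.

Let the sequence be stationary with marginal distribution function $F$. The natural candidate for the i.i.d.\ parent is a distribution function $G$ such that
\begin{equation}\label{DefG}
1-G(x)=P\{X_0>x \mbox{ and day $0$ is a peak}\}\qquad\mbox{whenever } 1-F(x)\leq \frac1{2r}.
\end{equation}
Here the rule is applied to the two-sided sequence; this makes sense by \eqref{Barrier} below. For $k\leq n/(2r+1)$ we consider two quantities.
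\begin{description}
\item[(i)] $\Delta_{n,k}$ is the total variation distance between $(Y_1,\dots,Y_k)$ and the $k$ largest order statistics of $n$ independent observations from $G$.
\item[(ii)] $\Delta^*_{n,k}$ is the infimum of the same distance over i.i.d.\ samples of \emph{any} size $n'\geq k$ from \emph{any} distribution.
\end{description}
Clearly $\Delta^*_{n,k}\leq\Delta_{n,k}$, and both are nondecreasing in $k$. We prove upper bounds for $\Delta_{n,k}$ and lower bounds for $\Delta^*_{n,k}$. For $r=1$ the range that holds for all sequences is exactly $k=o(\sqrt n)$. For each $r\geq2$ it is the whole range $k=o(n)$.

Declustering has a long history; see \citet{Tawn}, \citet{DS} and \citet{Leadbetter}. Error bounds for Poisson approximations to dependent extremes are given by \citet{BHJ}, \citet{BNX} and \citet{NX}. Appendix \ref{AppEarlier} reviews this work and credits the tools we use. As far as we know, the following points are new.
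\begin{itemize}
\item The usual arguments for total variation stop at $k=o(\sqrt n)$. We show that for $r=1$ the statement itself stops there, although any two peaks fall on independent days.
\item One more day on each side removes the restriction. No growing radius is needed, and no extremal index or other regularity of the clusters.
\item This repair depends on selecting the peaks in decreasing order. The runs method cannot be repaired by any fixed run length.
\end{itemize}

Section \ref{SecResults} states the results. Section \ref{SecExample} describes the example behind all the lower bounds. The proofs are in Section \ref{SecProofs}, apart from two lemmas that are proved in the appendices.

\section{Results}\label{SecResults}

{\sc Condition D}\hspace{0.2cm} The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary, its marginal distribution function $F$ is continuous, and $(X_i)_{i\leq0}$ is independent of $(X_i)_{i\geq2}$.

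\medskip
The radius $r$ is fixed. Throughout, $C$ and $\delta$ denote positive constants that depend only on $r$ and may change from line to line.

\medskip
{\bf (i)} We start with the rule of \citet{HKN}.

\begin{thm}\label{ThmOne}
Let $r=1$ and $k=k_n\leq n/3$.
\begin{enumerate}
\item Under Condition D, $\Delta_{n,k}\leq Ck^2/n+e^{-k/4}$.
\item For every continuous $F$ there is a sequence that satisfies Condition D, has marginal $F$, and for which
\[
\liminf_{n\to\infty}\Delta^*_{n,k}>0\quad\mbox{if }\liminf_{n\to\infty}\frac{k}{\sqrt n}>0,
\qquad\qquad
\lim_{n\to\infty}\Delta^*_{n,k}=1\quad\mbox{if }\frac{k}{\sqrt n}\to\infty.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part 1 is of a familiar kind and is included for comparison. The sequence in part 2 does not depend on $n$ or $k$, and $F$ may be exactly Pareto. The limit theorem of \citet{HKN} allows $k$ of order $n^{2|\rho|/(1+2|\rho|)}$ when the second order function behaves like $t^\rho$. This exceeds $\sqrt n$ whenever $\rho<-1/2$.
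\end{rem}

{\bf (ii)} Now discard at least two days on each side.

\begin{thm}\label{ThmTwo}
Let $r\geq2$.
\begin{enumerate}
\item Under Condition D,
\[
\Delta_{n,k}\leq C\sqrt{\frac kn}\,\Bigl(\log\frac nk\Bigr)^{6}\qquad\mbox{for }\sqrt n\leq k\leq \frac n{2r+1}.
\]
Hence $\Delta_{n,k}\to0$ for every $k=o(n)$, uniformly over all sequences that satisfy Condition D.
\item For the sequence of Theorem \ref{ThmOne},
\[
\Delta^*_{n,k}\geq\delta\sqrt{\frac kn}\qquad\mbox{for }\sqrt n\leq k\leq\delta n.
\]
\end{enumerate}
\end{thm}

Thus the exponent $1/2$ is exact, and no fixed radius larger than two improves it.

\medskip
{\bf (iii)} In the runs method one chooses a threshold $u_n$ and a run length $r$. Successive exceedances at most $r$ days apart belong to the same cluster, and the maximum of each cluster is kept.

\begin{thm}\label{ThmRuns}
For every $r\geq1$ and every continuous $F$ there is a sequence that satisfies Condition D, has marginal $F$, and has the following property. Suppose that $F(u_n)\to1$, that $k/n^{r/(r+1)}\to\infty$, and that there are at least $k$ clusters with probability tending to one. Then $\Delta^*_{n,k}$, defined with the $k$ largest cluster maxima in place of the peaks, tends to one.
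\end{thm}

Theorems \ref{ThmOne} and \ref{ThmTwo} have an immediate consequence for trend detection.

\begin{cor}\label{CorTrend}
Let $m$ be fixed. Suppose that the observations at times $s_0,\dots,s_m$ come from independent sequences, each satisfying Condition D, and let $G_{s_j}$ be given by \eqref{DefG}. Let $r\geq2$ and $k=o(n)$. Consider any statistic computed from the $k$ largest peaks at each time. Its law is within $o(1)$ in total variation of the law it has for independent i.i.d.\ samples of size $n$ from $G_{s_0},\dots,G_{s_m}$, uniformly over statistics and sequences. For $r=1$ this statement holds if and only if $k=o(\sqrt n)$.
\end{cor}

So with radius two, limit laws of estimators, levels and powers of tests, and asymptotic minimax risks for bounded losses are those of the i.i.d.\ problem.

\begin{rem}
Conditions such as \eqref{Trend} must then be imposed on $G_s$. The trend constants of $G_s$ and $F_s$ agree if $(1-G_s)/(1-F_s)$ has the same limit for all $s$. Also, Theorem \ref{ThmOne} does not say that the particular estimators of \citet{HKN} misbehave for $r=1$. It says that beyond $\sqrt n$ they cannot be justified by treating the peaks as an i.i.d.\ sample. Our constants are too crude to assess a given data set.
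\end{rem}

\section{Example}\label{SecExample}

Fix an integer $q\geq1$. Storm number $i\in\mathbb Z$ lies between its \emph{left day} $i-1$ and its \emph{right day} $i$. It has a scale $J_i$ with $P\{J_i=j\}=2^{-j}$ for $j\geq1$, a label $L_i$ uniform on $\{1,\dots,q+1\}$, and a variable $T_i$ uniform on $(0,1)$. All these variables are independent. The \emph{minor value} of the storm is $2J_i+T_i$, and its \emph{main value} is $2J_i+1+T_i$.

A storm offers its main value to both of its days, with two exceptions. If its label is $1$, it offers the minor value to its left day. If its label is $q+1$, it offers the minor value to its right day.

Call day $i$ \emph{dry} if $J_{i+1}=J_i$ and $L_{i+1}=L_i+1$. On a dry day put $X^{(q)}_i=T_i$. Otherwise let $X^{(q)}_i$ be the larger of the two offers made to day $i$.

Since $X_i^{(q)}$ is a function of storms $i$ and $i+1$ and has no atoms, Condition D holds. If $H$ is its distribution function, the map $F^{\leftarrow}\circ H$ produces any prescribed continuous marginal $F$. Almost surely this map preserves the order of the observations and is undone by the nondecreasing map $H^{\leftarrow}\circ F$. It therefore leaves $\Delta^*_{n,k}$ unchanged, and we work with $X^{(q)}$ itself. We use $X^{(1)}$ for Theorems \ref{ThmOne} and \ref{ThmTwo}, and $X^{(r)}$ for Theorem \ref{ThmRuns}.

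The idea is this. The interval
\[
I_j:=(2j,\,2j+1)
\]
contains only minor values. A minor value is normally hidden by the main value on the next day. For $q=1$, a dry day uncovers two minor values at once. With $r=1$ both become peaks, so a fixed proportion of the peaks in $I_j$ arrive in pairs.

With $r\geq2$ only one member of such a pair survives. Minor values still become peaks one at a time, when a larger peak further away discards the main value. The proof of Theorem \ref{ThmTwo} shows that for \emph{every} 1-dependent sequence such single peaks are frequent enough to mask any pairs. The runs method never uncovers a value in this way.

\section{Proofs}\label{SecProofs}

We work with the \emph{levels} $V_i=1-F(X_i)$. They are uniform on $(0,1)$, and small levels correspond to large values. Write $i\prec j$ (``$i$ precedes $j$'') if $V_i<V_j$, or if $V_i=V_j$ and $i<j$. A day is a peak if and only if no peak within distance $r$ precedes it. By Condition D, sets of days separated by at least one day have independent levels.

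Let $p>0$ be smaller than a constant that depends only on $r$. For the two-sided sequence and $x,y\in(0,p]$ define
\[
g(x)=P\{0\mbox{ is a peak}\mid V_0=x\},\qquad
g_d(x,y)=P\{0\mbox{ and }d\mbox{ are peaks}\mid V_0=x,\,V_d=y\}
\]
for $|d|>r$, and put $g_d=0$ for $|d|\leq r$. Statements about these functions hold almost everywhere. Integrals are over $(0,p]$ or its powers.

Call $r$ consecutive days with levels above $p$ a \emph{barrier}. Peaks of level at most $p$ are selected separately on the two sides of a barrier. Any $L$ consecutive days contain $\lfloor (L-1)/(r+1)\rfloor$ stretches of $r$ days that are separated from each other and from the outside. Each stretch fails to be a barrier with probability at most $rp\leq1/2$. Hence
\begin{equation}\label{Barrier}
P\{\mbox{the $L$ days contain no barrier}\mid\mbox{the levels of all other days}\}\leq Ce^{-\delta L}.
\end{equation}
So the status of a day of level at most $p$ is determined, up to this error, by the days within distance $L$. The windows of radius $\lfloor|d|/2\rfloor-1$ around $0$ and $d$ are independent. Therefore
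\begin{equation}\label{Decay}
|g_d(x,y)-g(x)g(y)|\leq Ce^{-\delta|d|},
\end{equation}
and we may define the symmetric function
\[
\kappa(x,y)=\sum_{d\in\mathbb Z}\bigl\{g_d(x,y)-g(x)g(y)\bigr\}.
\]

We identify a finite signed measure $M$ on finite point configurations in $(0,p]$ with its generating functional $f\mapsto\int\prod_{v\in\omega}(1+f(v))\,M(d\omega)$. Products of functionals correspond to convolutions of measures, so the variation norm $\vn{\cdot}$ is submultiplicative. Put $\mu(f)=\int fg$. Then $e^{t\mu}$ is the law of the Poisson process with intensity $tg$.

Let $z=256^{-3}/r$ and assume $2p\leq z$. The power series
\[
a(f)=\sum_{q\geq0}\int a_q\,f^{\otimes q},\qquad \|a\|:=\sum_{q\geq0}\|a_q\|_\infty\, z^q<\infty,
\]
with real symmetric kernels $a_q$, form a commutative Banach algebra. The functional $f\mapsto f(v)=(1+f(v))-1$ has variation norm $2$. So each such series is a signed measure, with
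\begin{equation}\label{VarNorm}
\vn{a}\leq\sum_q2^q\|a_q\|_{L^1},\qquad\mbox{and hence}\qquad
\vn{a}\leq(2p/z)^{l}\,\|a\|\quad\mbox{if }a_0=\dots=a_{l-1}=0.
\end{equation}

Let $Z_N$ be the law of the configuration of peak levels in $(0,p]$ when the rule is applied to days $1,\dots,Nr$. The following representation is proved in Appendix \ref{AppProduct}.

\begin{lem}\label{LemProduct}
For every $r\geq1$ there are series $\lambda$ and $b_N$ without constant term such that
\[
Z_N=\exp(N\lambda+b_N),\qquad\|\lambda\|\leq1,\qquad\|b_N\|\leq C,\qquad\lambda_1=rg,\qquad\lambda_2=r\kappa/2.
\]
\end{lem}

Since $e^{N\lambda}=Z_Ne^{-b_N}$, it follows from \eqref{VarNorm} that for all $N\geq0$
\begin{equation}\label{Powers}
\vn{e^{N\lambda}-Z_N}\leq Cp,\qquad\vn{e^{N\lambda}}\leq2.
\end{equation}

\subsubsection*{Proof of the upper bounds}

Put $\ell(t)=\log(e/t)$ for $0<t\leq1$. The next lemma is the main step, and it is where $r\geq2$ is needed. It says that few levels have a small chance of being a peak, and that a second, lower peak cannot raise this chance much.

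\begin{lem}\label{LemKey}
Let $r\geq2$. Then
\begin{align}
\Leb\{x\leq p:\,g(x)\leq t\}&\leq Ct\,\ell(t)^8 &&\mbox{for }0<t\leq1,\label{Weak}\\
g_d(x,y)^2&\leq Cg(x)\,\ell(g(x))+Cp\,g(x)^{2/7} &&\mbox{for all $d$ and }x<y\leq p.\label{Pair}
\end{align}
\end{lem}

\begin{proof}
Write $P_x$ and $E_x$ for probability and expectation given $V_0=x$. Put $W_+=V_1$ if $1\prec0$, and $W_+=1$ otherwise. Define $W_-$ in the same way from day $-1$. Under $P_x$ each of these is either at most $x$ or equal to $1$. We use only that $\prec$ is a shift invariant total order, determined pairwise and compatible with the levels. So every argument has a mirror image.

\smallskip
{\it Step 1: producing a peak from one side.} If $V_0<u$, then either $0\prec1$, or $V_1<u$ and $1\prec2$, or $V_2<u$. By stationarity and the independence of $V_0$ and $V_2$,
\begin{equation}\label{Half}
P\{V_0<u,\ 0\prec1\}\geq(u-u^2)/2.
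\end{equation}
Let $0<\eta\leq1$ and $0<u\leq\eta^2/(8r)$. We claim that there is an event $B\subset\{V_0<u\}$, determined by $(V_0,V_1)$, such that
\begin{equation}\label{Robust}
P(B)\geq\eta u/4,\qquad P\{\mbox{some day within distance $r$ precedes }0\mid B\}\leq2\eta.
\end{equation}
Let $B_1=\{V_0<u,\,0\prec1\}$ and $B_2=B_1\cap\{V_1<u\}$. Then $P(B_1)\geq u/4$, and by stationarity $P\{V_0<u,\,-1\prec0\}=P(B_2)$. If $P(B_2)\leq\eta u/4$, take $B=B_1$. Otherwise take $B=B_2$, and note that
\[
P(B_2\cap\{-1\prec0\})\leq P\{V_{-1}<u,\,V_1<u\}=u^2\leq\eta P(B_2).
\]
In both cases $P\{-1\prec0\mid B\}\leq\eta$. The probability that $V_0<u$ and a day at distance $2,\dots,r$ precedes $0$ is at most $2ru^2\leq\eta P(B)$. This proves \eqref{Robust}.

\smallskip
{\it Step 2: uncovering day $0$.} Let $w_-,w_+\in(0,1]$, $E=\{W_-\geq w_-,\,W_+\geq w_+\}$ and $h=P_x(E)$. We show that
\begin{equation}\label{Uncover}
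g(x)\geq\delta\,h^7\,w_-w_+.
\end{equation}
Assume $h>0$, and put $\eta=h/8$ and $u_0=\eta^2/(8r)$. Define events $A_+\subset B_+$ as follows.
\begin{itemize}
\item If $w_+>x$ and $x\leq u_0$, let $B_+$ be the sure event and $A_+=\{V_2,\dots,V_r>x\}$. On $E\cap A_+$ none of the days $1,\dots,r$ precedes $0$.
\item Otherwise $u:=\min(w_+,u_0)\leq x$. Let $B_+$ be the event of \eqref{Robust} shifted to day $r+1$. Let $A_+$ be the part of $B_+$ on which $r+1$ precedes all other days in $[2,2r+1]$. On $E\cap A_+$ we have $V_{r+1}<u\leq V_1$. So $r+1$ is a peak and none of $1,\dots,r$ is.
\end{itemize}
In both cases $P(B_+)\geq\delta h^3w_+$ and $P(B_+\setminus A_+)\leq2\eta P(B_+)$. The event $A_+$ is determined by $(V_i)_{i\geq2}$. Because $r\geq2$, the event $B_+$ is determined by $(V_i)_{i\geq3}$.

Define $A_-\subset B_-$ by mirror image. On $E\cap A_-\cap A_+$ no peak within distance $r$ precedes $0$, so $0$ is a peak. Under $P_x$ the events $E$, $B_-$, $B_+$ are independent. Also $(V_i)_{i\leq-2}$ and $(V_i)_{i\geq2}$ are independent and have their unconditional laws. Hence
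\[
g(x)\geq hP(B_-)P(B_+)-P(B_-\setminus A_-)P(B_+)-P(B_-)P(B_+\setminus A_+)\geq\frac h2\,P(B_-)P(B_+),
\]
which gives \eqref{Uncover}.

For $0<s<1$, the event $\{W_-W_+>s\}$ is covered by at most $2\ell(s)$ events of the form $E$, namely those with $w_-=2^{-i-1}$ and $w_+=2^is$, $0\leq i<\log_2(1/s)$. Therefore
\begin{equation}\label{Tail}
P_x\{W_-W_+>s\}\leq C\,\ell(s)\,\bigl(g(x)/s\bigr)^{1/7}.
\end{equation}
Take $s=C't\,\ell(t)^7$ with a large constant $C'$. If $s\geq1$, then \eqref{Weak} is trivial. Otherwise, by \eqref{Tail}, $g(x)\leq t$ implies $P_x\{W_-W_+\leq s\}\geq1/2$. On the other hand,
\[
\int P_x\{W_-W_+\leq s\}\,dx\leq P\{V_{-1}V_1\leq s\}=s\,\ell(s).
\]
This proves \eqref{Weak}.

\smallskip
{\it Step 3: local maxima.} Let $E_0=\{W_-=W_+=1\}$ and $h_0=P_x(E_0)$. We show that
\begin{equation}\label{LocMax}
h_0^2\leq Cg(x)\,\ell(g(x)).
\end{equation}
Put $U_+=\min(V_2,\dots,V_r)$ and $U_-=\min(V_{-r},\dots,V_{-2})$. Condition on $V_{-r},\dots,V_r$ and suppose that $E_0$ occurs. If $U_+>x$, none of the days $1,\dots,r$ precedes $0$. If $U_+\leq x$, consider the event
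\[
\{V_{r+2}<U_+,\mbox{ and $r+2$ precedes }r+3,\dots,2r+2\}.
\]
By \eqref{Half} its conditional probability is at least $U_+/2-rU_+^2\geq U_+/4$. On this event one of the days $r+1$, $r+2$ precedes all other days in $[1,2r+2]$. That day is a peak, so none of $2,\dots,r$ is; and day $1$ does not precede $0$.

The same reasoning applies on the left, and the two sides are conditionally independent. Hence
\[
g(x)\geq E_x\bigl[1_{E_0}U_-U_+\bigr]/16.
\]
The variables $U_-$, $V_0$, $U_+$ are independent and $P\{U_\pm\leq u\}\leq ru$, so $P_x\{U_-U_+\leq s\}\leq Cs\,\ell(s)$. For $s=\delta h_0/\ell(h_0)$ this is at most $h_0/2$. Thus $g(x)\geq\delta h_0^2/\ell(h_0)$. This gives \eqref{LocMax} if $h_0\geq g(x)$, and otherwise \eqref{LocMax} is obvious.

\smallskip
{\it Step 4: two peaks.} By symmetry let $d>r$. Suppose that $0$ is a peak and $1\prec0$. Then day $1$ was discarded by a peak that precedes it, and this peak can only be day $r+1$. So whenever $0$ is a peak,
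\[
V_{r+1}\leq W_+\qquad\mbox{and}\qquad V_{-r-1}\leq W_-.
\]
If $d\geq r+3$, then $V_{-r-1}$, $(V_{-1},V_0,V_1)$, $V_{r+1}$ and $V_d$ are independent. This gives
\begin{equation}\label{PairW}
g_d(x,y)\leq E_x[W_-W_+].
\end{equation}
Suppose that $d\in\{r+1,r+2\}$ is a peak of level $y>x$. Then $r+1$ is not a peak of level at most $x$, so $0$ can be a peak only if $W_+=1$. Since $V_{-r-1}$, $(V_{-1},V_0,V_1)$ and $V_d$ are independent, \eqref{PairW} holds again.

Outside $E_0$ we have $W_-W_+\leq p$. So by \eqref{Tail}
\[
E_x[W_-W_+]\leq h_0+\int_0^pP_x\{W_-W_+>s\}\,ds\leq h_0+C\sqrt p\;g(x)^{1/7}.
\]
Together with \eqref{LocMax} this proves \eqref{Pair}.
\end{proof}

By \eqref{Weak}, $g>0$ almost everywhere. Summing over the sets $\{2^{-i-1}<g\leq2^{-i}\}$ also gives
\begin{equation}\label{Integrals}
\int_{\{g>t\}}\frac1g\leq C\ell(t)^9\quad(0<t\leq1),\qquad\qquad\int g^{-5/7}\,\ell(g)^{12}\leq C.
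\end{equation}
For a function $h$ of $q$ variables put $\|h\|_g^2=\int h^2/g^{\otimes q}$.

\begin{lem}\label{LemKappa}
If $r\geq2$, then $\|\kappa\|_g\leq C\sqrt p\,\ell(p)^6$.
\end{lem}

\begin{proof}
Let $D=D(x,y)=C'\ell(\min\{g(x),g(y)\})$ and $K=\sum_{|d|\leq D}g_d$. Both functions are symmetric. If the constant $C'$ is large enough, \eqref{Decay} gives
\[
|\kappa(x,y)|\leq K(x,y)+CD\,g(x)g(y).
\]
The last term has $\|\cdot\|_g$ norm at most $Cp$, because $D^2g(x)g(y)$ is bounded. We split the integral that defines $\|K\|_g^2$.

First consider the region $g(y)\leq(p\,g(x))^2$. There $D=C'\ell(g(y))$, $K\leq2D+1$ and $1/g(x)\leq p\,g(y)^{-1/2}$. Moreover $\int g_d(x,y)\,dx\leq g(y)$ for every $d$. So this region contributes at most
\[
Cp\int\ell(g(y))^2\,g(y)^{-1/2}\,dy\leq Cp.
\]
The same holds with $x$ and $y$ interchanged.

The remaining region is symmetric, so it suffices to integrate over $x<y$. There $g(y)>(p\,g(x))^2$ and $D\leq C\ell(p\,g(x))$. We apply \eqref{Pair} and integrate over $y$ by \eqref{Integrals}. The contribution is at most
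\[
C\int\bigl(1+p\,g(x)^{-5/7}\bigr)\,\ell(p\,g(x))^{12}\,dx.
\]
Now $\ell(pg)\leq\ell(p)+\ell(g)$. Also $\ell(g)\leq2\ell(p)$ where $g>p^2$, and $1\leq p\,g^{-1/2}$ elsewhere. By \eqref{Integrals} the integral is at most $Cp\,\ell(p)^{12}$.
\end{proof}

We need two facts about the multiple Wiener--It\^o integrals $\mathcal I_q$ of a Poisson process $\Pi$ with finite intensity measure $\nu$ \citep[Chapters 12 and 18]{LP}. For symmetric square integrable $u,u'$ and bounded $f$,
\[
E\,\mathcal I_q(u)\mathcal I_{q'}(u')=1_{\{q=q'\}}\,q!\int uu'\,d\nu^q,\qquad
\prod_{v\in\Pi}(1+f(v))=e^{\int f\,d\nu}\sum_{q\geq0}\frac{\mathcal I_q(f^{\otimes q})}{q!}\quad\mbox{in }L^2.
\]
Let $a(f)=\int hf^{\otimes q}$, with $h$ bounded and symmetric and $\|h\|_g<\infty$. These facts show that $ae^{t\mu}$ has density $\mathcal I_q(h/(tg)^{\otimes q})$ with respect to $e^{t\mu}$. By the Cauchy--Schwarz inequality,
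\begin{equation}\label{Smooth}
\vn{a\,e^{t\mu}}\leq\sqrt{q!}\;t^{-q/2}\,\|h\|_g.
\end{equation}
This holds for nonsymmetric $h$ too, since symmetrization does not increase $\|h\|_g$.

\begin{lem}\label{LemPoisson}
If $r\geq2$, then $\vn{Z_N-e^{Nr\mu}}\leq C\sqrt p\,\ell(p)^6$ for every $N$.
\end{lem}

\begin{proof}
By Lemma \ref{LemKappa} we may assume $\|\kappa\|_g\leq1/2$. Put $Q(f)=\frac12\int\kappa f^{\otimes2}$ and $S=e^{r(\mu+Q)}$. For an integer $t\geq1$, expand $S^t=e^{rt\mu}\sum_l(rtQ)^l/l!$ and apply \eqref{Smooth} to each term. This gives
\begin{equation}\label{Second}
\vn{S^t-e^{rt\mu}}\leq\sum_{l\geq1}\frac{\sqrt{(2l)!}}{l!}\Bigl(\frac{\|\kappa\|_g}2\Bigr)^l\leq2\|\kappa\|_g,
\end{equation}
and in particular $\vn{S^t}\leq2$. In the same way, for $a(f)=\int hf^{\otimes3}$,
\begin{equation}\label{Third}
\vn{aS^t}\leq t^{-3/2}\|h\|_g\sum_{l\geq0}\frac{\sqrt{(2l+3)!}}{l!\,4^l}\leq Ct^{-3/2}\|h\|_g.
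\end{equation}

Now assume only that $|h|\leq1$, and split $h$ in two. On the set where $g>t^{-2}$ at all three arguments, use \eqref{Third} and \eqref{Integrals}. On the complement, use \eqref{VarNorm} and \eqref{Weak}. We get
\begin{equation}\label{ThirdBounded}
\vn{aS^t}\leq Ct^{-3/2}\ell(1/t)^{27/2}+Ct^{-2}\ell(1/t)^8\leq Ct^{-4/3}.
\end{equation}

By Lemma \ref{LemProduct}, the series $e^\lambda-S$ has norm at most $2e$ and no terms of degree below $3$. In its term of degree $q$, fix $q-3$ variables and apply \eqref{ThirdBounded} to the other three. Integration over the fixed variables costs a factor $(2p)^{q-3}$. Summing over $q$, and using \eqref{VarNorm} as a second bound, we find
\[
\vn{(e^\lambda-S)S^t}\leq C\min(p^3,\,t^{-4/3}),\qquad t\geq0.
\]
By \eqref{Powers} it follows that
\[
\vn{e^{N\lambda}-S^N}\leq\sum_{t=0}^{N-1}\vn{e^{(N-1-t)\lambda}}\,\vn{(e^\lambda-S)S^t}\leq C\sum_{t\geq0}\min(p^3,t^{-4/3})\leq Cp^{3/4}.
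\]
Combine this with \eqref{Powers}, \eqref{Second} and Lemma \ref{LemKappa}.
\end{proof}

We can now prove part 1 of Theorems \ref{ThmOne} and \ref{ThmTwo}. Take $p=2(2r+1)k/n$. We may assume that $p$ is small, since otherwise both bounds are trivial. Let $\xi$ be the configuration of peak levels in $(0,p]$ for days $1,\dots,n$, and let $\Pi$ be a Poisson process with intensity $ng$. Replacing $n$ by $Nr$, where $N=\lfloor n/r\rfloor$, changes each law by at most $rp$. So for $r\geq2$, Lemma \ref{LemPoisson} gives
\[
\dtv(\xi,\Pi)\leq C\sqrt p\,\ell(p)^6.
\]
For $r=1$ write $Z_n=e^{n\mu}\exp\{n(\lambda-\mu)+b_n\}$. By \eqref{VarNorm} the exponent in braces has variation norm at most $C(np^2+p)$. Hence $\dtv(\xi,\Pi)\leq Ck^2/n$.

For a sample of size $n$ from $G$, the levels in $(0,p]$ differ from $\Pi$ only in having a binomial rather than a Poisson number of points. The distance between the binomial$(n,\theta)$ and Poisson$(n\theta)$ laws is at most $\theta$ \citep{BH}, and here $\theta=\int g\leq p$.

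Every day of level at most $p$ is within distance $r$ of a peak of level at most $p$. So $n\int g\geq np/(2r+1)=2k$, and $\Pi$ has fewer than $k$ points with probability at most $e^{-k/4}$. Thus
\[
\Delta_{n,k}\leq\dtv(\xi,\Pi)+p+e^{-k/4},
\]
which gives both bounds. The assertion of Theorem \ref{ThmTwo} for $k<\sqrt n$ follows by monotonicity in $k$. \hfill$\Box$

\subsubsection*{Proof of the lower bounds}

All three bounds use the following observation. Take finitely many disjoint intervals and count the selected values in each. If $Y_k$ lies below all the intervals, the counts are a function of $(Y_1,\dots,Y_k)$. By maximal coupling,
\begin{equation}\label{Counts}
\Delta^*_{n,k}\geq\inf\dtv\bigl(\mbox{these counts},\ \mbox{the counts of an i.i.d.\ sample}\bigr)-P\{Y_k\mbox{ is not below the intervals}\},
\end{equation}
where the infimum is over all sizes $n'\geq k$ and all distributions. For $X^{(q)}$ and $j\geq2$,
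\begin{equation}\label{Marg}
2^{-j}\leq P\{X^{(q)}_0>2j\}\leq2^{2-j}.
\end{equation}
By 1-dependence, the number of days above $2j$ has variance at most three times its mean.

We also use Theorem 2 of \citet{AGG}. Let each of the indicators $\chi_\alpha$ be independent of the family of those outside a set $\mathcal N_\alpha\ni\alpha$. Then their joint law is within
\begin{equation}\label{ChenStein}
4\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}E\chi_\alpha\,E\chi_{\alpha'}+4\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}E\chi_\alpha\chi_{\alpha'}
\end{equation}
in total variation of that of independent Poisson variables with the same means.

\medskip
\begin{proof} [of Theorem \ref{ThmOne}, part 2]
Use $X^{(1)}$. Fix $\beta>0$ and an integer $M$, and put $\beta_j=n4^{-j-1}$. Let $j_1$ be the largest $j$ with $\beta_j\geq\beta$, and let $j_0=j_1-M+1$. Call a storm \emph{large} if its scale is at least $j_0$; this has probability $O(n^{-1/2})$. Only large storms give values above $2j_0$, and large storms at distance $3$ or more have no adjacent days. With probability tending to one, no five consecutive storms include three large ones, and no large storm is within distance $3$ of either end of the record. So we only have to consider isolated large storms, and isolated pairs at distance $1$ or $2$.

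An isolated storm gives no minor peak. A pair of scale $j$ with a dry day in between gives two peaks in $I_j$. The expected number of such pairs is $\beta_j(1+o(1))$.

In any other pair the larger main value is a peak, and it discards the other day of its own storm. So at most one minor value becomes a peak, that of the smaller storm. Whether it does is a function of the two storms. A single peak in $I_j$ thus requires a storm of scale $j$ within distance $2$ of a storm of scale at least $j$. The expected number of such pairs is at most $n\,2^{-j}\cdot4\cdot2^{1-j}(1+o(1))=32\beta_j(1+o(1))$.

Introduce one indicator for each position of a pair, each $j\in[j_0,j_1]$, and each of the two outcomes (one or two peaks in $I_j$). Each indicator has mean $O(1/n)$. Two different indicators that share a storm are both one with probability $O(n^{-3/2})$. So \eqref{ChenStein} is $O(n^{-1/2})$. Hence every subsequence has a further subsequence along which the numbers of peaks in $I_{j_0},\dots,I_{j_1}$ satisfy the assumptions of Lemma \ref{LemAux} in Appendix \ref{AppAux}.

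By \eqref{Marg} the expected number of days above $2j_0$ is at most $2^{M+3}\sqrt{\beta n}$. Suppose that this is eventually at most $k/2$. Then the last term in \eqref{Counts} tends to zero by Chebyshev's inequality, and Lemma \ref{LemAux} gives
\[
\liminf_{n\to\infty}\Delta^*_{n,k}\geq1-\vartheta(\beta)^M,\qquad\mbox{where }\vartheta(\beta)<1.
\]
If $\liminf k/\sqrt n>0$, take $M=1$ and $\beta$ small. If $k/\sqrt n\to\infty$, take $\beta=1$ and let $M\to\infty$.
\end{proof}

\begin{proof} [of Theorem \ref{ThmTwo}, part 2]
Use $X^{(1)}$ again. Let $j$ be the smallest integer with $2^{2-j}\leq k/(2n)$, and put $p=P\{X_0^{(1)}>2j\}$. Then $k/(16n)\leq p\leq k/(2n)$. Since $\sqrt n\leq k\leq\delta n$, we may assume that $p$ is small and $n$ is large. Let $A$ and $B$ be the sets of levels that correspond to the minor and the main values of scale $j$.

A minor value of scale $j$ can be a peak only if the other day of its storm is dry or is discarded by a larger peak. Either case requires a second storm of scale at least $j$ within distance $r+2$. Hence $\int_Ag\leq Cp^2$.

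Suppose that storms $1$ and $r+2$ have scale $j$ and labels $1$ and $2$ respectively, that $T_{r+2}>T_1$, and that all other storms in $[-r,2r+2]$ have smaller scale. Then day $r+1$ is a peak with level in $B$, and day $0$ is a peak with level in $A$. So $\int_{A\times B}g_{r+1}\geq\delta p^2$. By \eqref{Decay}, for every integer $D>r$,
\[
\int_{A\times B}\kappa\geq\int_{A\times B}g_{r+1}-CDp^3-Ce^{-\delta D}p^2.
\]
Taking for $D$ a large constant gives $\int_{A\times B}\kappa\geq\delta p^2$ for small $p$.

Let $N=\lfloor n/r\rfloor$, and let $\varphi$ be the joint characteristic function of the counts in $A$ and $B$ under $Z_N$. Take $s=(16p\sqrt n)^{-1}$ and $t=(np)^{-1/2}$; both lie in $(0,1]$. Then $\varphi(s,\pm t)=Z_N(f+f_\pm)$, where
\[
f=(e^{is}-1)1_A,\qquad f_\pm=(e^{\pm it}-1)1_B,\qquad\|f\|_{L^1}\leq n^{-1/2},\qquad\|f_\pm\|_{L^1}\leq(p/n)^{1/2}.
\]
Lemma \ref{LemProduct} gives
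\[
\log|\varphi(s,\pm t)|=-Nr(1-\cos s)\int_Ag-Nr(1-\cos t)\int_Bg+O(1)=O(1).
\]
In the difference of the two logarithms, the terms that involve only $f$ or only $f_\pm$ cancel, because the kernels are real. The mixed terms of $b_N$, and those of $N\lambda$ of degree at least three, add up to $O(\sqrt{p/n})$. Therefore
\[
\log|\varphi(s,-t)|-\log|\varphi(s,t)|=2Nr\sin s\,\sin t\int_{A\times B}\kappa+O\bigl(\sqrt{p/n}\bigr)\geq\delta\sqrt p,
\]
and so $|\varphi(s,-t)|-|\varphi(s,t)|\geq\delta\sqrt p$.

Now consider an i.i.d.\ sample of size $n'$ with cell probabilities $\pi_A$, $\pi_B$ and $\pi_0=1-\pi_A-\pi_B$. The characteristic function $\psi$ of its counts satisfies
\[
|\psi(s,\pm t)|^{2/n'}=1-2\pi_0\pi_A(1-\cos s)-2\pi_0\pi_B(1-\cos t)-2\pi_A\pi_B\bigl(1-\cos(s\mp t)\bigr).
\]
Thus $|\psi(s,-t)|\leq|\psi(s,t)|$. Characteristic functions differ by at most twice the total variation distance, so the two laws are at least $\delta\sqrt p$ apart.

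Passing from $Nr$ to $n$ days costs at most $rp$. By Chebyshev's inequality the last term in \eqref{Counts} is at most $C/k\leq Cp$. Hence $\Delta^*_{n,k}\geq\delta\sqrt p-Cp$, and the result follows.
\end{proof}

\begin{proof} [of Theorem \ref{ThmRuns}]
Use $X^{(r)}$. A \emph{chain of scale $j$} consists of $r+1$ consecutive storms of scale $j$ with labels $1,\dots,r+1$ in this order. It makes $r$ consecutive days dry, and offers a minor value to the day on either side. Put $\beta_j=n\{2^{-j}/(r+1)\}^{r+1}$. Let $j_1$ be the largest $j$ with $\beta_j\geq1$, fix $M$, and let $j_0=j_1-M+1$. Chains cannot overlap. So by \eqref{ChenStein} the numbers of chains of scales $j_0,\dots,j_1$ are asymptotically independent Poisson variables with the bounded means $\beta_j$.

The number of days above $2j_0$ is $O_P(n^{r/(r+1)})=o_P(k)$. Hence $u_n<2j_0$ eventually, and the last term in \eqref{Counts} tends to zero. With probability tending to one, no storm of scale at least $j_0$ is within distance $2r+2$ of either end of the record.

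Suppose that day $i$ carries a value in $I_j$, offered by storm $i+1$. That storm has label $1$. If it does not start a chain, let $i+l$ be the first day after $i$ that is not dry; then $l\leq r$. Storm $i+l$ has scale $j$ and label $l$, so it offers its main value to day $i+l$. Thus day $i$ is not a cluster maximum. The same holds in mirror image. So every cluster maximum in $I_j$ comes from a chain.

Conversely, the two minor values of a chain are $r+1$ days apart. Both are cluster maxima unless one of the $r+1$ nearest storms on either side has a main value above $u_n$. This has probability $o(1)$, since $u_n\to\infty$.

So with probability tending to one, the number of cluster maxima in $I_j$ is twice the number of chains of scale $j$, for $j_0\leq j\leq j_1$. Apply Lemma \ref{LemAux} along subsequences, with $\beta=1$ and all $\alpha_i=0$, and let $M\to\infty$.
\end{proof}

\appendix
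\section{Proof of Lemma \ref{LemProduct}}\label{AppProduct}

Put $\varepsilon=1/256$, so that $rz=\varepsilon^3$, and assume $rp\leq\varepsilon^2$. Divide the days into consecutive blocks of length $r$. Let $D$ be a finite set of blocks, and apply the rule to the days of $D$ only. Let $\Phi_D(f)$ be the product of $1+f(V_i)$ over the resulting peaks of level at most $p$. Put
\[
\Psi_D=\sum_{D'\subset D}(-1)^{|D\setminus D'|}\Phi_{D'},\qquad\mbox{so that}\qquad\Phi_D=\sum_{D'\subset D}\Psi_{D'}.
\]
The rule acts separately on the maximal intervals of consecutive blocks in $D$, and these intervals are independent. Hence $\Phi_D$, $\Psi_D$ and $E\Psi_D$ factorize over them. Write $w_l=E\Psi_{\{1,\dots,l\}}$ and $Z_{-1}=Z_0=1$. Sorting the subsets of $\{1,\dots,j\}$ by the length of the interval that ends at $j$ gives
\begin{equation}\label{Recursion}
Z_j=Z_{j-1}+\sum_{l=1}^jw_l\,Z_{j-l-1}.
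\end{equation}

We bound $w_l$. Let $O$ be the event that each of the $l$ blocks contains a level at most $p$. Outside $O$ the terms of $\Psi_{\{1,\dots,l\}}$ cancel in pairs. So $w_l$ is a signed sum of $2^l$ terms $E[1_O\Phi_{D'}]$. Expanding the product,
\[
E[1_O\Phi_{D'}(f)]=\sum_I\int P\{O,\mbox{ and all days of $I$ are peaks in }D'\mid V_I=v\}\prod_{i\in I}f(v_i)\,dv.
\]
Here $I$ runs over sets of days more than $r$ apart, whose levels are independent and uniform. At most $\binom lq r^q$ such sets have $q$ elements.

Given $I$, at least $l-3q$ blocks neither meet $I$ nor are adjacent to a block that does. Among them we can choose at least half that are pairwise nonadjacent. These are independent of each other and of $V_I$. So the conditional probability above is at most $(rp)^{(l-3q)_+/2}\leq\varepsilon^{(l-3q)_+}$. It follows that
\[
\|w_l\|\leq2^l\sum_q\binom lq\varepsilon^{3q}\varepsilon^{(l-3q)_+}\leq(4\varepsilon)^l=64^{-l}.
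\]

Define $R_0=1$ and
\[
R_j=1+\sum_{l=1}^jw_l\,(R_{j-1}\cdots R_{j-l})^{-1}.
\]
By induction $\|R_j-1\|\leq\sum_{l\geq1}32^{-l}<1/2$, so the inverses exist and have norm at most $2$. By \eqref{Recursion}, $Z_j=R_1\cdots R_j$. In particular each $R_j$ has constant term $1$.

The numbers $e_j=\|R_{j+1}-R_j\|$ satisfy
\[
e_j\leq32^{-j-1}+\sum_{l=1}^j64^{-l}\,2^{l+1}(e_{j-1}+\dots+e_{j-l}),
\]
and induction gives $e_j\leq2^{-j}$. So $R_j$ converges geometrically to a limit $R$. On the ball $\|a-1\|\leq1/2$ the logarithm has norm at most $\log 2$ and Lipschitz constant $2$. Hence $\lambda=\log R$ and $b_N=\sum_{j=1}^N(\log R_j-\lambda)$ satisfy $Z_N=\exp(N\lambda+b_N)$ and the stated bounds.

It remains to identify two kernels of $\lambda=\lim N^{-1}\log Z_N$. Let $g^N_i$ and $g^N_{i,i'}$ be defined like $g$ and $g_d$, for days $i$ and $i'$ in the record $1,\dots,Nr$. The first two kernels of $\log Z_N$ are
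\[
\sum_ig_i^N(x)\qquad\mbox{and}\qquad\frac12\sum_{i,i'}\bigl\{g^N_{i,i'}(x,y)-g_i^N(x)g^N_{i'}(y)\bigr\}.
\]
The proof of \eqref{Decay} shows that the terms in braces are at most $Ce^{-\delta|i-i'|}$ in absolute value. By \eqref{Barrier}, $g_i^N\to g$ and $g^N_{i,i+d}\to g_d$ uniformly as $i$ moves away from both ends, with $d$ fixed. Dividing by $N$ and letting $N\to\infty$ gives $\lambda_1=rg$ and $\lambda_2=r\kappa/2$. \hfill$\Box$

\section{Review of earlier approaches}\label{AppEarlier}

\textbf{1}. \underline{Limit theorems}. Selecting the largest values in turn, with a window discarded around each, goes back at least to \citet{Tawn}. \citet{DS} fit a tail model to cluster maxima, and \citet{Leadbetter} supports this by point process limits. \citet{ET} study how the distribution of cluster maxima differs from the marginal tail at finite thresholds. In our notation that is the difference between $G$ and $F$. We ask a different question: whether the joint law of the peaks is that of an i.i.d.\ sample from any distribution at all.

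\medskip
\textbf{2}. \underline{Trends under dependence}. \citet{EHZ} replace $e^{cs}$ in \eqref{Trend} by a general function, for independent observations. \citet{BJ} treat that model under mixing conditions. They keep all exceedances and prove weak convergence for particular statistics, with variances that reflect the dependence.

\medskip
\textbf{3}. \underline{Error bounds}. For a single count, the Chen--Stein bound contains a factor that decreases with the mean. For a whole point process in total variation this factor is absent in general \citep[Chapter 10]{BHJ}. Bounds such as \eqref{ChenStein} are then of the order of the expected number of close pairs of clusters, here $k^2/n$. \citet{BNX} bound the error of a Poisson cluster approximation to the heights of exceedances in a Wasserstein metric, and \citet{NX} do so in total variation. The standard argument with blocks of length $b$ has errors of order $bk/n$ and $k/b$, so it too needs $k=o(\sqrt n)$.

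\medskip
\textbf{4}. \underline{Tools}. The factorization in Appendix \ref{AppProduct} is a functional version of the method of \citet{Heinrich} for $m$-dependent sums, and of the induction used for polymer models \citep[see][]{SS}. Inequality \eqref{Smooth} is the point process form of the Charlier--Parseval method \citep{ZH}. Using a signed measure such as $S^N$ as an approximation is an idea from the theory of sums \citep[e.g.][]{Presman}. What is specific to declustering is Lemmas \ref{LemKey} and \ref{LemKappa} and the example.

\section{An auxiliary result}\label{AppAux}

\begin{lem}\label{LemAux}
For every $\beta>0$ there is $\vartheta(\beta)<1$ with the following property. Let $\zeta_n$ be random vectors with nonnegative integer coordinates that converge in law to $(S_i+2D_i)_{i=1}^M$. Here all $S_i$ and $D_i$ are independent Poisson variables, with means $\alpha_i$ and $\beta_i$ that satisfy $\beta_i\geq\beta$ and $0\leq\alpha_i\leq32\beta_i$. Let $\zeta_n'$ be the counts in $M$ disjoint sets of an i.i.d.\ sample whose size tends to infinity; the sets and the distribution may depend on $n$. Then
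\[
\liminf_{n\to\infty}\dtv(\zeta_n,\zeta_n')\geq1-\vartheta(\beta)^M.
\]
\end{lem}

\begin{proof}
We first show that the laws of $S_1+2D_1$ allowed here stay a positive distance from all Poisson laws. Suppose not, and take a sequence of them whose distance to Poisson$(\theta_l)$ tends to zero.

If $\beta_1$ is bounded along a subsequence, then in the limit some $S_1+2D_1$ with $\beta_1>0$ is Poisson. This is impossible, since its variance exceeds its mean.

If $\beta_1\to\infty$, centre at the mean $m_l=\alpha_1+2\beta_1$ and divide by $\sqrt{m_l}$. Along a subsequence the limit is normal, with variance $\lim(\alpha_1+4\beta_1)/(\alpha_1+2\beta_1)\geq18/17$. The Poisson variables must have the same limit. But tightness forces $\theta_l=m_l+O(\sqrt{m_l})$, and then their limit has variance one. This is a contradiction.

The Hellinger affinity of two laws lies between $1-\dtv$ and $(1-\dtv^2)^{1/2}$. So the affinity between $S_i+2D_i$ and any Poisson law is at most some $\vartheta(\beta)<1$.

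Pass to a subsequence along which the means of the coordinates of $\zeta'_n$ converge in $[0,\infty]$. If one limit is infinite, that coordinate tends to infinity in probability, and the distance tends to one. Otherwise $\zeta'_n$ converges in law to a vector of independent Poisson variables. On a countable discrete space, convergence in law is convergence in total variation. Affinities multiply over independent coordinates, so the two limit laws are at least $1-\vartheta(\beta)^M$ apart.
\end{proof}

\end{document}
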